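# Properness and the Number of Constraints in Maximizations with Respect to Cones

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Lagrange multipliers for concave vector maximization have been obtained in several forms. Tanino and Sawaragi [12] found operator multipliers at maximal points that are proper, in a sense going back to Geoffrion [8]. Corley [4] dispensed with properness by passing from strong to weak saddlepoints, although his sufficient condition for optimality still requires a strong one. Other authors reach improper points by changing the multiplier. Martínez-Legaz [11] uses lexicographic orders, Che, Kim, Kojima, and Ryan [3] successive weights, and García-Castaño and Melguizo Padial [7] convex processes. The density of the proper points is due to Arrow, Barankin, and Blackwell [2], and its limits in infinite dimensions are described in [5].

The question considered here is how far Theorems 2 and 4(a) of [4] remain true with strong optimality in place of weak. A single exception is easy to produce, but it leaves room for theorems about almost all improper points. Whether such theorems hold turns out to depend on the number of constraints. The programs studied have $p\ge3$ objectives and $m$ scalar inequalities. They are concave, satisfy Slater's condition, and have the frontier of a compact convex set.

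For a smooth, positively curved cone, such as the second-order cone, the critical number of constraints is exactly $p$. If $m\ge p$, every such frontier arises from a program with no strong saddlepoint at any improper point (Theorem 4). If $m<p$, there is a frontier for which every program has strong saddlepoints at uncountably many improper points (Theorems 2 and 5). For an arbitrary closed pointed convex cone with interior, including the Pareto cone, an almost-everywhere multiplier rule is proved for weights having positive scalar multipliers. It holds exactly when $m\le p-2$ (Theorems 1 and 3).

## 2. PRELIMINARIES

Let $p\ge3$ and $n=p-1$. Identify $Y=R^p$ with the affine functions $y$ on $R^n$, normed by $|y|^2=y(0)^2+|\nabla y|^2$. Let $S\subset R^n$ be compact and convex with nonempty interior, and put
$$C=\{y\in Y: y\ge0\text{ on }S\}.$$
Every closed pointed convex cone with interior has this form in suitable coordinates, with $S$ a base of its dual cone. A simplex gives the Pareto cone, and a ball gives the second-order cone. Points of $S$ are called *weights*. Null subsets of $\partial S$ refer to surface measure, and $d(\xi)$ is the distance from $\xi\in S$ to $\partial S$.

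**DEFINITION 1.** For $M\subset Y$, the set $\max M$ of strong maximal elements consists of those $y_0\in M$ for which no $y\in M$ satisfies $y-y_0\in C\setminus\{0\}$.

**DEFINITION 2.** Let $B\subset Y$ be nonempty, compact, and convex, and put $\sigma(\xi)=\max_{y\in B}y(\xi)$. A weight $\xi$ *supports* $y_0\in B$ if $y_0(\xi)=\sigma(\xi)$. An element of $\max B$ is *proper* if an interior weight supports it, and *improper* otherwise. The *envelope* of $B$ is $\hat B=\{y\in Y:y\le\sigma\text{ on }\partial S\}$.

**DEFINITION 3.** A weight $\xi_0\in\partial S$ is *regular* if it lies on a closed ball contained in $S$. The inner unit normal $\nu$ at $\xi_0$ is then unique, and we write $c(\xi)=\nu\cdot(\xi-\xi_0)$. The cone $C$ is *round* if $\partial S$ is of class $C^2$ with positive definite second fundamental form.

Two theorems on a finite convex function $\Phi$ are used. By Alexandrov's theorem [6, Section 6.4], $\Phi$ has a second-order Taylor expansion almost everywhere. Alberti's theorem [1] states that, for $\Phi$ on $R^N$ and $0<j<N$, the set where $\dim\partial\Phi\ge j$ is covered by countably many $C^2$ submanifolds of dimension $N-j$, apart from a set of zero $(N-j)$-dimensional Hausdorff measure. For $j=N$ the set is countable, since subdifferentials at distinct points have disjoint interiors.

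**PROPERTY 1.** By separation, $B-C=\{y:y\le\sigma\text{ on }S\}$. Hence the weights supporting an element of $\max B$ form a nonempty compact convex set.

**PROPERTY 2.** By Alexandrov's theorem, almost every boundary weight is regular. If $\xi_0$ is regular, the members of $C$ vanishing at $\xi_0$ are the nonnegative multiples of $c$. Comparison with the inscribed ball gives a constant $K$ with
$$0\le c(\xi)\le d(\xi)+K|\xi-\xi_0|^2\qquad\text{for }\xi\in S.\tag{1}$$

**PROPERTY 3.** If $C$ is round, every boundary weight $\xi_0$ is regular and $S$ is strictly convex. Thus an improper element has exactly one supporting weight. Also $c>0$ on $S\setminus\{\xi_0\}$, so $y(\xi_0)>0$ implies $y+Rc\in C$ for all large $R$.

## 3. PROGRAMS, SADDLEPOINTS, AND THE STRONG DUAL

**DEFINITION 4 (Primal).** A *program with $m$ constraints* is a problem
$$\text{maximize } f(x)\quad\text{subject to}\quad g(x)\ge0,\ x\in A.$$
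Here $A$ is a convex subset of a normed space, $f:A\to Y$ is $C$-concave, and $g:A\to R^m$ has concave components, all of which are positive at some common point of $A$. Its feasible set is denoted by $E$. The program *describes* the compact convex set $B$ if $f(E)-C=B-C$.

These are the hypotheses of [4, Theorems 2 and 4] with $D=R^m_+$. If the program describes $B$, then $\max f(E)=\max B$. By the scalar Lagrange theorem [10, Section 8.3], each weight $\xi$ then has a *scalar multiplier*, that is, a vector $u\in R^m_+$ such that
$$f(x)(\xi)+u\cdot g(x)\le\sigma(\xi)\qquad\text{for all }x\in A.\tag{2}$$

**DEFINITION 5 (Saddlepoint [4]).** Write a linear operator $s:R^m\to Y$ as $sz=\sum z_js_j$, and call it nonnegative if every $s_j\in C$. Let $L(x,s)=f(x)+sg(x)$. A pair $(x_0,s)$ with $x_0\in A$ and $s$ nonnegative is a *strong saddlepoint* if neither $L(x,s)-L(x_0,s)$ nor $L(x_0,s)-L(x_0,s')$ belongs to $C\setminus\{0\}$ for any $x\in A$ or nonnegative $s'$. In that case $f(x_0)$ is called a *saddle value*.

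**DEFINITION 6 (Dual [4]).** The strong dual SD asks for the strong minimal elements of $\bigcup_s\max\overline{(f+sg)(A)}$, the union being over nonnegative $s$.

The following facts are essentially contained in [4] and [12].

**LEMMA 1.** *Let a program describe $B$.*

(a) *A point $y_0$ is a saddle value if and only if $y_0\in f(E)$ and, for some nonnegative $s$,*
$$f(x)+sg(x)-y_0\notin C\setminus\{0\}\qquad\text{for all }x\in A.\tag{3}$$

(b) *Every saddle value lies in $\max B$, and every proper element is a saddle value.*

*Proof.* Let $(x_0,s)$ be a strong saddlepoint. If $g_j(x_0)<0$, increasing $s_j$ would lower $L(x_0,s)$. Hence $x_0\in E$. Comparison with $s'=0$ gives $sg(x_0)=0$, and (3) follows.

Conversely, let (3) hold with $y_0=f(x_0)$ and $x_0\in E$. Taking $x=x_0$ gives $sg(x_0)=0$, and both saddlepoint conditions follow.

Since $sg(x)\in C$ on $E$, (3) implies $y_0\in\max f(E)$. If an interior weight supports $y_0$, let $s_j$ be the constant function $u_j$ from (2). A nonzero member of $C$ is positive at that weight, so (3) holds. ∎

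## 4. SADDLEPOINTS WITHOUT PROPERNESS

Throughout this section a program describing $B$ is fixed. For $J\subset\{1,\dots,m\}$ let $g_J=(g_j)_{j\in J}$ and
$$H_J=\{(y,g_J(x)):x\in A,\ y\in f(x)-C\}\subset Y\times R^J.$$
Let $u$ be a scalar multiplier of $\xi$ with support $J=\{j:u_j>0\}$, and regard it as an element of $R^J$. Then
$$y(\xi)+u\cdot z\le\sigma(\xi)\qquad\text{for }(y,z)\in H_J.\tag{4}$$
Let $F(\xi,u)$ be the subset of $H_J$ where equality holds. Call $(\xi,u)$ *singular* if the affine hull of $F(\xi,u)$ has dimension at least $p$. This cannot happen when $J$ is empty.

One observation will be used twice. Suppose that a regular weight $\xi_0$, with multiplier $u$ of support $J$, supports an element $y_0\in\max B$ that is not a saddle value. Choose any $s_j\in C$ with $s_j(\xi_0)=u_j$ for $j\in J$, and put $s_j=0$ otherwise. Then (3) fails, so $y+\sum_Jz_js_j-y_0\in C\setminus\{0\}$ for some $(y,z)\in H_J$. By (4) this function vanishes at $\xi_0$. Property 2 therefore gives
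$$(y,z)\in F(\xi_0,u),\qquad y+\sum_{j\in J}z_js_j=y_0+\delta c,\qquad\delta>0.\tag{5}$$

**LEMMA 2.** (a) *Let $k=|J|\ge1$. The singular pairs with support $J$ are covered by countably many $C^2$ submanifolds of $R^n\times R^J$ of dimension $k-1$, apart from a set of zero $(k-1)$-dimensional measure.*

(b) *Let a regular weight $\xi_0$ support $y_0\in\max B$, and let $(\xi_0,u)$ be nonsingular with support $J$. Then either $y_0$ is a saddle value or $(y_0+\delta c,0)\in H_J$ for some $\delta>0$.*

*Proof.* (a) For large integers $r$ the function
$$\Phi_r(\xi,u)=\sup\{y(\xi)+u\cdot z:(y,z)\in H_J,\ |y|+|z|\le r\}$$
is finite and convex on $R^{n+k}$. Given a singular pair, choose $p+1$ affinely independent points of $F(\xi,u)$. For large $r$ they attain this supremum, so the corresponding vectors $(\nabla y,z)$ are subgradients.

These vectors are affinely independent, because $(y,z)\mapsto(\nabla y,z)$ is injective on the hyperplane $y(\xi)+u\cdot z=\sigma(\xi)$. Thus $\dim\partial\Phi_r(\xi,u)\ge p$. Alberti's theorem applies, with $n+k-p=k-1$.

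(b) Write $y_0=f(x_0)$ with $x_0\in E$. By (2), $g_J(x_0)=0$, so $(y_0,0)$ and $(y_0-c,0)$ belong to $F(\xi_0,u)$. Let $T$ be the span of $F(\xi_0,u)-(y_0,0)$. It contains $(c,0)$, has dimension at most $p-1$, and lies in
$$\Pi=\{(y,z):y(\xi_0)+u\cdot z=0\},\qquad\dim\Pi=p-1+|J|.$$

Any functions $s_j\in Y$ with $s_j(\xi_0)=u_j$ determine a $|J|$-dimensional subspace $\Gamma_s=\{(-\sum z_js_j,z):z\in R^J\}$ of $\Pi$. The constants $s_j=u_j$ are interior to $C$. Hence every nearby subspace of $\Pi$ of the same dimension is a $\Gamma_s$ with all $s_j\in C$. By the dimension count, one of these meets $T$ only at zero.

If $y_0$ is not a saddle value, apply (5) with this choice. Then $(y-y_0-\delta c,z)\in T\cap\Gamma_s$, so $z=0$ and $y=y_0+\delta c$. ∎

The first multiplier rule needs no smoothness or curvature of $C$.

**THEOREM 1.** *Suppose that a program with $m\le p-2$ constraints describes $B$. For almost every boundary weight $\xi_0$ the following holds. If $\xi_0$ has a scalar multiplier with all components positive, then every element of $\max B$ supported by $\xi_0$ is a saddle value.*

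*Proof.* Take $J=\{1,\dots,m\}$. By Lemma 2(a), the weights occurring in singular pairs with this support form a set of dimension at most $m-1$. This is less than the dimension $p-2$ of $\partial S$. Discard these weights and the irregular ones, and apply Lemma 2(b). Its second alternative would put $y_0+\delta c$ in $f(E)-C=B-C$, contrary to maximality. ∎

For a round cone one more constraint can be allowed. The hypothesis on the multipliers is then replaced by one on $B$ alone.

**THEOREM 2.** *Suppose that $C$ is round and a program with $m\le p-1$ constraints describes $B$. Then for almost every boundary weight $\xi_0$, every element of $B\cap\max\hat B$ supported by $\xi_0$ is a saddle value.*

*Proof.* It suffices to work on a part of $\partial S$ which, in suitable orthonormal coordinates, is a graph $\{(\tau,\chi(\tau)):\tau\in O\}$ with $S$ above it. Here $O$ is an open ball in $R^{p-2}$, and $\chi$ has a bounded, continuous, positive definite Hessian. Functions on $\partial S$ are regarded as functions of $\tau$. Then $Y$ contains all affine functions of $\tau$. Since $B$ is bounded, $\sigma$ becomes convex in $\tau$ on adding a multiple of $|\tau|^2$.

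The exceptional set is constructed first. Choose a scalar multiplier $u(\tau)$ for each $\tau$. For each $J$, the points whose chosen pair is nonsingular with support $J$ form a *piece of the first kind*.

Now consider the singular pairs with support $J$. If $|J|\le p-2$, they account for a null set of $\tau$, by Lemma 2(a). If $|J|=p-1$, project each covering manifold to the $\tau$-space, which has the same dimension. The uncovered set and the critical points have null images. Near any other point the manifold is a $C^2$ graph over $\tau$. Up to a null set, the remaining points of $O$ therefore fall into countably many *pieces of the second kind*. On each of these, $u$ has fixed support and agrees with a $C^2$ function $v$ defined on an open set.

Discard the null sets just found and the points where $\sigma$ has no second-order expansion. Also discard the points at which their own piece does not have outer density one. Lebesgue's theorem applies to outer density, so no measurability of $u$ is needed.

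At a remaining point $\tau_0$, its piece contains sequences approaching $\tau_0$ with any prescribed limiting direction. This has the following consequence.

($*$) If a function has a second-order expansion at $\tau_0$, vanishes there, and is nonnegative on the piece, then at $\tau_0$ its gradient is zero and its Hessian is positive semidefinite.

Let $\xi_0=(\tau_0,\chi(\tau_0))$ support $y_0\in B\cap\max\hat B$, and suppose that $y_0$ is not a saddle value. Since $B\subset\hat B$, we have $y_0\in\max B$. By Lemma 1 it is improper, so $\sigma-y_0>0$ on $\partial S\setminus\{\xi_0\}$.

Write $D$ for differentiation in $\tau$ at $\tau_0$. If $D^2(\sigma-y_0)$ were positive definite, then $y_0+\varepsilon c\in\hat B$ for small $\varepsilon>0$, contrary to maximality. Hence there is a unit vector $e$ with
$$D(\sigma-y_0)=0,\qquad D_e^2(\sigma-y_0)=0.\tag{6}$$
Roundness gives $Dc=0$ and $D_e^2c>0$.

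Suppose that the piece is of the first kind. By Lemma 2(b), $(y_0+\delta c,0)\in H_J$ for some $\delta>0$. By (4), $\sigma-y_0-\delta c\ge0$ on the piece. Then ($*$) and (6) give $-\delta D_e^2c\ge0$, a contradiction.

Suppose that the piece is of the second kind. For $j\in J$ put
$$s_j=u_j(\tau_0)+(Dv_j+e)\cdot(\tau-\tau_0)+\Bigl(R+\frac{D_e^2v_j}{D_e^2c}\Bigr)c.$$
By Property 3 these functions lie in $C$ for large $R$. Take $(y,z)$ and $\delta$ from (5). By (4), statement ($*$) applies to $\sigma-y-v\cdot z$. Together with (6) it yields
$$D(y-y_0)+\sum z_jDv_j=0,\qquad D_e^2(y-y_0)+\sum z_jD_e^2v_j\le0.\tag{7}$$

Differentiating (5) once and using (7) gives $(\sum z_j)e=0$, so $\sum z_j=0$. The terms containing $R$ therefore cancel when (5) is differentiated twice, leaving
$$\delta D_e^2c=D_e^2(y-y_0)+\sum z_jD_e^2v_j\le0.$$
This contradiction completes the proof. ∎

## 5. PROGRAMS WITHOUT IMPROPER SADDLEPOINTS

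Programs are now built from prescribed scalar multipliers. Given $B$ and a continuous $u:S\to R^m_+$, let $P(B,u)$ be the problem with $f(y,z)=y$, $g(y,z)=z$, and
$$A=\{(y,z):\ y+u\cdot z\le\sigma\text{ on }S,\ \operatorname{dist}(y,B)\le1,\ |z|\le1\}.$$
The set $A$ is compact and convex. It contains $(y-1,(\varepsilon,\dots,\varepsilon))$ for $y\in B$ and small $\varepsilon>0$. Moreover, $B\subset f(E)\subset B-C$. Thus $P(B,u)$ is a program describing $B$, and $u(\xi)$ is a scalar multiplier of $\xi$.

For a linear operator $s:R^m\to Y$ and $z\in R^m$, write
$$w_z(\xi)=u(\xi)\cdot z-(sz)(\xi).$$

**LEMMA 3.** *Let $y_0\in\max B$. Suppose that for some $z\in R^m$, $c\in C\setminus\{0\}$, and $M\ge0$,*
$$w_z\ge c-M(\sigma-y_0)\tag{8}$$
*on a neighborhood in $S$ of the weights supporting $y_0$. Then (3) fails for $y_0$ and $s$ in $P(B,u)$.*

*Proof.* By compactness, (8) holds on all of $S$ after increasing $M$. Hence $x=(y_0+t(c+sz),-tz)$ belongs to $A$ for small $t>0$. At this point $f(x)+sg(x)-y_0=tc$. ∎

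For a round cone a single improper element, supported by $\xi_0$, is excluded by one constraint with $u=\sqrt c$. Take $z=-1$ if $s_1(\xi_0)>0$, and take $z=1$ if $s_1$ is a multiple of $c$. The difficulty lies in excluding many elements at once.

The next theorem shows that the bound in Theorem 1 is exact for every $C$.

**THEOREM 3.** *Let $m\ge p-1$ and let $B$ be the unit ball of $Y$. There is a program with $m$ constraints describing $B$ in which every weight has a scalar multiplier with all components positive, yet almost every boundary weight supports an element of $\max B$ that is not a saddle value.*

*Proof.* Use $P(B,u)$ with $u_j=1+d^{j/p}$ for $j\le n$ and $u_j=1$ otherwise. Here $\sigma(\xi)=(1+|\xi|^2)^{1/2}$. A regular weight $\xi_0$ supports exactly one $y_0\in B$, which is therefore strongly maximal. Near $\xi_0$, the function $\sigma-y_0$ is at least a positive multiple of $|\xi-\xi_0|^2$.

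Fix $s$. If $w_z(\xi_0)\ne0$ for some $z$, then (8) holds for $z$ or $-z$ by continuity. Otherwise choose $z\ne0$, supported on the first $n$ coordinates, such that $\nabla(sz)=\kappa\nu$ for some $\kappa$. This imposes only $n-1$ linear conditions. Choose its sign so that its first nonzero component is positive. Near $\xi_0$, (1) gives
$$w_z=\sum_{j\le n}z_jd^{j/p}-\kappa c\ \ge\ (|\kappa|+1)d-\kappa c\ \ge\ c-(|\kappa|+1)K|\xi-\xi_0|^2.$$
Thus (8) holds. Since $s$ was arbitrary, Lemmas 1 and 3 show that $y_0$ is not a saddle value. ∎

This proof used the curvature of the ball to absorb the quadratic error. For arbitrary $B$, the function $u$ must absorb it instead, at every point. The required function comes from a lacunary series of Weierstrass type. The correction of each wave by a term of double frequency is borrowed from Kuiper's corrugations [9].

Put $\lambda_k=2^{k^2}$, and let $i(k)\in\{1,\dots,n\}$ be congruent to $k$ modulo $n$. On $R^n$ define
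$$v_k(\xi)=\frac{\sin(\lambda_k\xi_{i(k)})}{\lambda_k},\qquad h=\sum_{k\ge1}v_k,\qquad h_k=\sum_{j=1}^kv_j,\qquad r_k=h-h_k,$$
with $h_0=0$. For $k\ge1$ put
$$\psi_k=2r_{k-1}^2+2r_k^2-\tfrac12v_k^2.$$
Then
$$|r_k|\le2/\lambda_{k+1},\qquad|\nabla h_k|\le k,\qquad\|\nabla^2h_k\|\le2\lambda_k,\tag{9}$$
and $\sum|\psi_k|$ converges uniformly. For fixed $\xi_0$ write $\Delta G=G(\xi_0+\eta)-G(\xi_0)$.

**LEMMA 4.** *For each $\xi_0\in R^n$ there are absolutely summable sequences $\alpha_k\in R$ and $\beta_k\in R^n$ such that the remainders*
$$R_k(\eta)=\Delta\psi_k-\alpha_k\Delta h-\beta_k\cdot\eta$$
*have the following property. If $(t_k)$ is bounded, is eventually nonnegative, and has divergent sum over each residue class modulo $n$, then*
$$|\eta|^{-2}\sum_kt_kR_k(\eta)\to+\infty\qquad\text{as }\eta\to0.$$

*Proof.* We have $\Delta(r_k^2)=(\Delta r_k)^2+2r_k(\xi_0)(\Delta h-\Delta h_k)$. Taylor's formula and (9) give
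$$\Delta(r_k^2)=(\Delta r_k)^2+2r_k(\xi_0)\bigl(\Delta h-\nabla h_k(\xi_0)\cdot\eta\bigr)+\varepsilon_k,$$
where
$$|\varepsilon_k|\le4(\lambda_k/\lambda_{k+1})|\eta|^2=2\cdot4^{-k}|\eta|^2.$$
With all functions evaluated at $\xi_0$, set
$$\alpha_k=4(r_{k-1}+r_k),\qquad\beta_k=-4r_{k-1}\nabla h_{k-1}-4r_k\nabla h_k-v_k\nabla v_k.$$
Both are $O(k/\lambda_k)$. It follows that
$$R_k=2(\Delta r_{k-1})^2+2(\Delta r_k)^2-V_k+2\varepsilon_{k-1}+2\varepsilon_k,\tag{10}$$
where $V_k=\tfrac12\Delta(v_k^2)-v_k(\xi_0)\nabla v_k(\xi_0)\cdot\eta$.

Since $r_{k-1}-r_k=v_k$, the first two terms of (10) add up to at least $(\Delta v_k)^2$. Put $a=\lambda_k(\xi_0)_{i(k)}$ and $b=\lambda_k\eta_{i(k)}$. Then $(\Delta v_k)^2-V_k=\lambda_k^{-2}Q$, where
$$Q=\bigl(\sin(a+b)-\sin a\bigr)^2-\tfrac12\bigl(\sin^2(a+b)-\sin^2a\bigr)+b\sin a\cos a.$$
Uniformly in $a$, we have $Q=O(|b|)$ and
$$Q=(\cos^2a-\tfrac12\cos2a)b^2+O(|b|^3)=\tfrac12b^2+O(|b|^3).$$
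Hence, for an absolute constant $K_0$,
$$(\Delta v_k)^2-V_k\ge\begin{cases}\tfrac12\eta_{i(k)}^2-K_0\lambda_k|\eta|^3&\text{if }\lambda_k|\eta|\le1,\\ -K_0|\eta|/\lambda_k&\text{if }\lambda_k|\eta|>1.\end{cases}$$
Because $\lambda_{k+1}\ge2\lambda_k$, the negative terms total at most $4K_0|\eta|^2$ in absolute value.

Choose $k_0$ so that $t_k\ge0$ for $k>k_0$ and $t=\sum_{k\le k_0}t_k>0$. Then
$$\sum_{k>k_0}t_kR_k\ge\tfrac12\sum_{k>k_0,\ \lambda_k|\eta|\le1}t_k\eta_{i(k)}^2-O(|\eta|^2).$$
Divided by $|\eta|^2$, the right side tends to infinity, by the divergence over each residue class.

For the finitely many remaining indices, $\Delta r_k=\Delta h+O(|\eta|)$ and $V_k=O(|\eta|^2)$. Thus (10) gives
$$\sum_{k\le k_0}t_kR_k=4t(\Delta h)^2+O(|\Delta h||\eta|+|\eta|^2)\ge-O(|\eta|^2).$$
Adding the two estimates proves the lemma. ∎

**THEOREM 4.** *Suppose that $C$ is round and $m\ge p$. There is a continuous $u:S\to R^m_+$ such that, for every nonempty compact convex $B\subset Y$, the saddle values of $P(B,u)$ are exactly the proper elements of $\max B$. At an improper element, (3) fails for every linear operator $s$, nonnegative or not.*

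*Proof.* Define
$$u_j=\sum_{k\ge1}k^{-j/p}\psi_k+d^{j/p}\quad(1\le j\le n),\qquad u_p=h,$$
and $u_j=0$ for $j>p$. Add constants to make these functions nonnegative on $S$.

By Lemma 1, only an improper $y_0\in\max B$ need be considered. Let $\xi_0$ be its unique supporting weight, and fix a linear $s$. By Lemma 3 it suffices to find $z$ with $w_z\ge c$ near $\xi_0$. This is immediate if some $w_z(\xi_0)\ne0$, so assume that all these values vanish.

Take $\alpha_k$ and $\beta_k$ from Lemma 4. For $a\in R^n$ put
$$t_k=\sum_{j\le n}a_jk^{-j/p},\qquad z=\Bigl(a,\,-\sum_kt_k\alpha_k,\,0,\dots,0\Bigr).$$
At $\xi=\xi_0+\eta\in S$ we then have
$$w_z=\sum_kt_kR_k(\eta)+\sum_{j\le n}a_jd^{j/p}+b(a)\cdot\eta,\tag{11}$$
where $b(a)=\sum_kt_k\beta_k-\nabla(sz)$.

The map $b:R^n\to R^n$ is linear. Hence some $a\ne0$ satisfies the $n-1$ linear conditions $b(a)\in R\nu$. The last term of (11) is then $\kappa c$ for some real $\kappa$. Choose the sign of $a$ so that its first nonzero component $a_j$ is positive.

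Now $t_k\sim a_jk^{-j/p}$ with $j/p<1$, so Lemma 4 applies. The second sum in (11) is asymptotic to $a_jd^{j/p}$ as $d\downarrow0$. Consequently, for each $M$, on some neighborhood of $\xi_0$ in $S$,
$$w_z\ge M(|\eta|^2+d)+\kappa c.$$
For large $M$ the right side is at least $c$, by (1). ∎

In these programs $A$ is compact and $f$ and $g$ are linear. By [4, Theorem 2], every maximal point still has a weak saddlepoint. The next corollary gives the corresponding limit on [4, Theorem 4(a)].

**COROLLARY 1.** *For the programs of Theorem 4, the points of $f(E)$ that are optimal for SD are exactly the proper elements of $\max B$.*

*Proof.* If $y_0\in f(E)$ is a dual value, then (3) holds for some nonnegative $s$, so $y_0$ is proper.

Conversely, a saddle value $f(x_0)$ lies in $\max(f+sg)(A)$ for some nonnegative $s$, and $(f+sg)(A)$ is compact. No element of any $\max(f+s'g)(A)$, with $s'$ nonnegative, lies strictly below it, since $L(x_0,s')-f(x_0)\in C$. ∎

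The Pareto cone is not round, but Lemma 3 applies to it with more constraints.

**COROLLARY 2.** *If $C$ is the Pareto cone, the conclusion of Theorem 4 holds with $m=p(p-1)$.*

*Proof.* Let $c_1,\dots,c_p\in C$ be the barycentric coordinates of the simplex $S$. Take $u_{ij}=c_i^{j/p}$ for $1\le i\le p$ and $1\le j\le p-1$. The weights supporting an improper element lie in one facet $\{c_i=0\}$.

Restrict $z$ to the $i$th block. The map sending $z$ to the restriction of $sz$ to that facet acts between spaces of dimension $p-1$. If it is onto, choose $z$ with $sz=-1$ on the facet. Otherwise choose $z\ne0$ with $sz=\kappa c_i$ and with first nonzero component positive. In both cases $w_z\ge c_i$ near the facet, and Lemma 3 applies. ∎

The least number of constraints in Corollary 2 is not determined here. For round cones it is settled by the following example.

## EXAMPLE

Let $C$ be round. Choose coordinates $\xi=(\tau,\zeta)$ with $0\in\partial S$ and $S\subset\{\zeta\ge0\}$. Near zero, $\partial S$ is a graph $\zeta=\chi(\tau)$. Fix $\zeta_0>0$ so small that $\partial S\cap\{\zeta\le\zeta_0\}$ lies in this graph.

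Let $N$ be a compact nowhere dense subset of the line with positive measure, so close to zero that $\chi<\zeta_0$ on $N^{p-2}$. Choose $\phi$ with $\phi''(t)=\operatorname{dist}(t,N)$. This function is strictly convex. Put
$$\Theta(\tau,\zeta)=\sum_i\phi(\tau_i)+\max(\zeta-\zeta_0,0).$$
For $\tau_0\in N^{p-2}$ let $y_{\tau_0}\in Y$ be the affine function of $\tau$ tangent to $\sum_i\phi(\tau_i)$ at $\tau_0$. These functions are distinct. With $R$ larger than all their norms, define the compact convex set
$$B=\{y\in Y:\ y\le\Theta\text{ on }\partial S,\ |y|\le R\}.$$

Fix $\tau_0\in N^{p-2}$, and write $y_0=y_{\tau_0}$ and $\xi_0=(\tau_0,\chi(\tau_0))$. On $\partial S$ we have $y_0\le\Theta$, with equality only at $\xi_0$. Hence $y_0\in B$, and $\xi_0$ supports it.

If $y\in\hat B$ and $y-y_0\in C$, then $y-y_0$ vanishes at $\xi_0$ and so equals $\delta c$ with $\delta\ge0$. Along the graph,
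$$\delta c\le\Theta-y_0=O(|\tau-\tau_0|^3).$$
Positive curvature forces $\delta=0$. Thus $y_0\in B\cap\max\hat B$.

Finally, for each $\varepsilon>0$ the function $y_0+t(c-\varepsilon)$ belongs to $B$ for small $t>0$. Any weight $\xi$ supporting $y_0$ therefore has $c(\xi)\le\varepsilon$ for every $\varepsilon$, and so equals $\xi_0$. Thus $y_0$ is improper.

By Theorem 2, in every program with at most $p-1$ constraints that describes $B$, the improper element $y_{\tau_0}$ is a saddle value for almost every $\tau_0\in N^{p-2}$. By Theorem 4, there is a program with $p$ constraints describing $B$ in which none of them is. The example and Theorem 4 together prove the following.

**THEOREM 5.** *Let $C$ be a round cone in $R^p$, $p\ge3$. The following are equivalent.*

(a) *Every nonempty compact convex subset of $R^p$ is described by a program with $m$ constraints whose saddle values are all proper.*

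(b) *$m\ge p$.*
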